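# Extrapolated Quasi-Newton Iteration in Zero-Sum Linear Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a policy optimization method that solves infinite-horizon zero-sum linear quadratic games with $O(\log^2(\kappa/\mu)+\log\log(1/\epsilon))$ policy evaluations. Here $\kappa$ is the normalized cost of the initial controller, $\mu$ is the relative margin to the best achievable attenuation level, and $\epsilon$ is the accuracy. The method has a single loop, starts from any stabilizing gain, and allows multiplicative noise. The bound does not depend on the dimensions. As a consequence, $O(\log^3(\kappa/\epsilon))$ evaluations yield an $\epsilon$-optimal $\mathcal H_\infty$ state-feedback gain. A scalar example shows that the standard nested methods can need exponentially more iterations.

## I. INTRODUCTION

Zero-sum Linear Quadratic (LQ) games are the basic continuous model of robust adversarial Reinforcement Learning (RL). A controller minimizes a quadratic cost, an adversary maximizes it, and their equilibrium solves an $\mathcal H_\infty$ control problem [2]. With a known model, one can use Riccati equations or semidefinite programming. Policy optimization instead evaluates the current policies and improves them. For a single player, its global convergence was established in [3].

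Most guarantees for games concern nested methods, in which one player computes a best response before the other takes a step. Globally sublinear and locally faster rates appear in [4]–[6]. Global linear rates appear in [8] and, for finite horizons, in [9], with contraction factors that depend on the instance. The methods of [6]–[8] need an initial controller that already meets the robustness requirement. Value iteration [10] avoids this requirement, but it can be slow.

Updating both players at once removes the inner loop. Simultaneous policy iteration is Newton's method for the game Riccati equation [11], and versions with multiplicative noise are studied in [12], [13]. However, updates without best responses can fail [7], [14]. Another approach minimizes the $\mathcal H_\infty$ norm directly. Its landscape is benign, as is that of mixed designs [15], [17], but the available finite-time bounds are polynomial in $1/\epsilon$ [15], [16]. To our knowledge, the following question has remained open:

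*Can policy optimization solve zero-sum LQ games and $\mathcal H_\infty$ state feedback from an arbitrary stabilizing gain, with a number of iterations polynomial in the logarithms of the condition numbers and the accuracy?*

In this paper, we answer it affirmatively. We start from an observation of Kordabad, Esfahani, Cai and Gros [1]. At an optimal policy, the value of every state is stationary in the policy parameters, so a model-free approximation of the Hessian becomes exact. This argument needs only stationarity, and it therefore applies at a saddle point too. We make it quantitative: one Quasi-Newton step squares the error, up to a polynomial factor.

We then show that the equilibrium is a bounded holomorphic function of the adversary's strength on a whole disc. While that strength is gradually raised, the next equilibrium can thus be predicted from past iterates by extrapolation of logarithmic order. The extrapolation amplifies errors polynomially, and one squaring removes the amplification.

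Predictor-corrector continuation is classical [18]. High-order predictors have been used in interior point methods [19], and annealing has been used to learn stabilizing controllers [20]. Our contribution is the global polylogarithmic bound for games, together with the separation from nested methods.

## II. HESSIAN OF THE GAME PERFORMANCE

Consider the dynamics and stage payoff

$$
s_{t+1}=A_ts_t+B_ta_t+\beta D_tw_t,\qquad \ell=c(s,a)-|w|^2,\qquad c(s,a)=|s|_Q^2+|a|_R^2, \tag{1}
$$

where $|s|_Q^2=s^\top Qs$ and $Q,R\succ0$. The triples $(A_t,B_t,D_t)$ are i.i.d. with finite second moments. Constant matrices give the usual LQ game. All inputs are adapted, meaning that at time $t$ they depend only on earlier triples. The controller chooses $a$ to minimize $\mathbb E\sum_t\ell$, and the adversary chooses $w$ to maximize it. We denote this game by $\mathcal G(Q,\beta)$. The game at attenuation level $\gamma>0$ is $\mathcal G(Q,1/\gamma)$.

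A gain $K$ is *stabilizing* if $a=-Ks$ and $w=0$ give $\mathbb E\sum_t|s_t|^2<\infty$ from every initial state. The resulting cost defines its *nominal value matrix*. Its $\mathcal H_\infty$ norm $\gamma(K)$ is the least number such that

$$
\mathbb E\sum_t c(s_t,-Ks_t)\le\gamma(K)^2\,\mathbb E\sum_t|w_t|^2
$$

for all $w$ when $s_0=0$ and $\beta=1$. Let $\gamma_\star$ be the infimum of $\gamma(K)$ over stabilizing gains.

Suppose that $K$ has nominal value $P\preceq\kappa Q$, and put $g^2=\|\mathbb E D^\top PD\|$. For $\beta=1$, the numbers $r_t=(\mathbb E|s_t|_P^2)^{1/2}$ satisfy

$$
r_{t+1}\le\big(1-\tfrac1{2\kappa}\big)r_t+g\,(\mathbb E|w_t|^2)^{1/2}.
$$

Hence square-summable disturbances give square-summable states. Since $c(s,-Ks)\le|s|_P^2$, we also obtain

$$
\gamma(K)\le2\kappa g. \tag{2}
$$

**Assumption 1.**

1. A stabilizing gain $K_0$ is given, with nominal value $P_0\preceq\kappa Q$.
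2. The target level satisfies $\gamma_\star^2\le(1-\mu)\gamma^2$ for some $\mu\in(0,1]$.

The first statement places no robustness requirement on $K_0$. The second says that some gain, unknown to the learner, achieves a level below $\gamma$. We fix a known number $\rho\ge\max\{3,\kappa/\mu\}$ and set

$$
\Gamma=17\rho^5.
$$

Our method commutes with invertible linear changes of $s$ and of $a$. For the analysis, we therefore use coordinates in which

$$
Q=I,\qquad R+\mathbb E B^\top B=I. \tag{3}
$$

Matrix norms are spectral norms in these coordinates.

Write $u=(a;w)$, $C=[B\ \ \beta D]$ and $\bar R=\operatorname{diag}(R,-I)$. A pair $\theta=(K;L)$ plays $u=-\theta s$. It is called stabilizing if its state sequence is square-summable in expectation. It then has a value $s^\top P_\theta s$ and an action-value function

$$
\mathcal Q_\theta(s,u)=\ell(s,u)+\mathbb E\big[(s^+)^\top P_\theta s^+\big],
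$$

where $s^+$ is the next state. A *policy evaluation* returns this quadratic form, or reports that $\theta$ is not stabilizing. Two of its blocks are

$$
H_\theta=\bar R+\mathbb E C^\top P_\theta C,\qquad G_\theta=\mathbb E C^\top P_\theta A.
$$

For a nondegenerate initial distribution, let $\Sigma_\theta=\mathbb E\sum_ts_ts_t^\top$. The policy gradient is $2(H_\theta\theta-G_\theta)\Sigma_\theta$. The model-free Hessian of [1], formed jointly for both players, is the map $\Delta\mapsto2H_\theta\Delta\Sigma_\theta$. The unit Quasi-Newton step is therefore

$$
\mathcal N(\theta)=H_\theta^{-1}G_\theta. \tag{4}
$$

This is the simultaneous form [11], [12] of Hewer's policy iteration [21], and it costs one evaluation.

We apply (4) along two paths of games. One evaluation of $(K_0;0)$ provides

$$
S_0=R+\mathbb E B^\top P_0B,\qquad K_1=S_0^{-1}\mathbb E B^\top P_0A,\qquad Z=(K_0-K_1)^\top S_0(K_0-K_1).
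$$

**Definition 1.** For $\sigma\in[0,1]$, *Path I* consists of the games $\mathcal G(Q+(1-\sigma)Z,\,0)$, and *Path II* consists of the games $\mathcal G(Q,\,\sigma/\gamma)$.

Path I ends where Path II begins, and Path II ends at the target. Moving along them only requires changing the state cost and scaling the adversary's action, so no model is needed.

**Theorem 1 (Equilibrium paths).** *Under Assumption 1, every game on either path has a stabilizing pair $\theta_\star=(K_\star;L_\star)$ with $\mathcal N(\theta_\star)=\theta_\star$ and the following properties. Write $P_\star=P_{\theta_\star}$ and $H_\star=H_{\theta_\star}$, and define $X$ by $|s_0|_X^2=\mathbb E\sum_t|s_t|^2$ under $\theta_\star$.*

*(a) For all $s,u$, with $v=u+\theta_\star s$,*

$$
\ell(s,u)+\mathbb E|s^+|_{P_\star}^2-|s|_{P_\star}^2=v^\top H_\star v. \tag{5}
$$

*Every stabilizing gain has worst-case payoff at least $|s_0|_{P_\star}^2$.*

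*(b) The diagonal blocks of $H_\star$ satisfy $H_\star^{aa}\succeq I$ and $H_\star^{ww}\preceq-I/\rho$. Moreover,*

$$
I\preceq P_\star\preceq\rho I,\quad X\preceq\rho^2I,\quad \mathbb E C^\top C\preceq2I,\quad \|H_\star\|\le3\rho,\quad \|H_\star^{-1}\|\le\rho.
$$

*(c) Path I starts at $(K_1;0)$. On each path, $\theta_\star(\sigma)$ extends holomorphically to a neighborhood of the disc $|\sigma|\le1+1/(4\rho)$. On that disc,*

$$
\|\theta_\star(\sigma)-\theta_\star(0)\|\le4\rho^2.
$$

*Proof.* See the Appendix. ∎

By (5) and the signs of the diagonal blocks, neither player gains from a unilateral deviation with a square-summable trajectory. Thus $\theta_\star$ is a Nash equilibrium, and $|s_0|_{P_\star}^2$ is the value of the game.

## III. EXTRAPOLATED QUASI-NEWTON POLICY IMPROVEMENT

The next two lemmas hold for every game on the paths. The first is the quantitative saddle-point form of the observation in [1].

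**Lemma 1.** *If $\|\theta-\theta_\star\|\le\delta\le1/\Gamma$, then $\theta$ is stabilizing, $H_\theta$ is invertible, and*

$$
\|P_\theta-P_\star\|\le6\rho^3\delta^2,\qquad \|\mathcal N(\theta)-\theta_\star\|\le\Gamma\delta^2.
$$

*Proof.* Let $F=A-C\theta_\star$, so that $s^+=Fs+Cv$. We have

$$
\mathbb E|Fs|_X^2=|s|_X^2-|s|^2\le\rho^2|s|^2,\qquad \mathbb E|Cv|_X^2\le2\rho^2|v|^2.
$$

The cross term in $\mathbb E|s^+|_X^2$ is at most $2\sqrt2\rho^2|s||v|\le\frac14|s|^2+8\rho^4|v|^2$. Hence

$$
\mathbb E|s^+|_X^2-|s|_X^2\le-\tfrac34|s|^2+9\rho^4|v|^2. \tag{6}
$$

Under $\theta$ we have $|v|\le\delta|s|$, and $9\rho^4\delta^2\le1/4$. Summing (6) gives $\mathbb E\sum_t|s_t|^2\le2\rho^2|s_0|^2$, so $\theta$ is stabilizing.

Put $E=P_\theta-P_\star$. Summing (5) gives

$$
|s_0^\top Es_0|=\Big|\mathbb E\sum_tv_t^\top H_\star v_t\Big|\le3\rho\delta^2\cdot2\rho^2|s_0|^2.
$$

It follows that $\|H_\theta-H_\star\|\le12\rho^3\delta^2\le1/(2\rho)$, and therefore $\|H_\theta^{-1}\|\le2\rho$. Since $H_\star\theta_\star=\mathbb E C^\top P_\star A$,

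$$
\mathcal N(\theta)-\theta_\star=H_\theta^{-1}\,\mathbb E[C^\top EF].
$$

Finally, $\mathbb E F^\top F\preceq X\preceq\rho^2I$. By Cauchy–Schwarz, the norm of the right side is at most $2\rho\cdot\sqrt2\cdot6\rho^3\delta^2\cdot\rho\le\Gamma\delta^2$. ∎

**Lemma 2.** *Let $\theta=(K;L)$ satisfy $\|\theta-\theta_\star\|\le\delta\le1/\Gamma$. Then $K$ is stabilizing, and its payoff against every square-summable disturbance is at most $(1+3\delta)|s_0|_{P_\star}^2$. In addition,*

$$
P_\theta\succeq0,\qquad \mathcal Q_\theta(s,-Ks,w)\le|s|_{P_\theta}^2+\delta|s|^2\quad\text{for all }s,w. \tag{7}
$$

*Proof.* Take $a=-Ks$ and any $w$. Write $v=(v_a;\omega)$, so that $|v_a|\le\delta|s|$. Theorem 1(b) gives

$$
v^\top H_\star v\le3\rho\delta^2|s|^2+6\rho\delta|s||\omega|-\frac{|\omega|^2}{\rho}\le19\rho^3\delta^2|s|^2-\frac{|\omega|^2}{2\rho}. \tag{8}
$$

The right side of (6) is at most $-\frac12|s|^2+9\rho^4|\omega|^2$. Set $\bar P=P_\star+38\rho^3\delta^2X$. Since $342\rho^7\delta^2\le1/(2\rho)$, combining (5), (6) and (8) yields

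$$
\ell+\mathbb E|s^+|_{\bar P}^2-|s|_{\bar P}^2\le0.
$$

Summing with $w=0$ shows that $K$ is stabilizing. Summing with general $w$ bounds the payoff by $|s_0|_{\bar P}^2$. Also, $\bar P\preceq(1+38\rho^5\delta^2)P_\star\preceq(1+3\delta)P_\star$.

For (7), Lemma 1 gives $\|E\|\le1$, so $P_\theta\succeq0$. Furthermore,

$$
\mathcal Q_\theta(s,-Ks,w)-|s|_{P_\theta}^2=v^\top H_\star v+\mathbb E[(s^+)^\top Es^+]-s^\top Es.
$$

Because $\mathbb E|s^+|^2\le2\rho^2|s|^2+4|v|^2$, the last two terms total at most

$$
6\rho^3\delta^2\big[(2\rho^2+2)|s|^2+4|\omega|^2\big].
$$

After adding (8), the coefficient of $|\omega|^2$ is nonpositive. That of $|s|^2$ is $(12\rho^5+31\rho^3)\delta^2\le\Gamma\delta^2\le\delta$. ∎

We can now state the method. Define

$$
p=\lceil\log_2(8\Gamma^2)\rceil,\qquad \eta=\Gamma8^{-p},\qquad \sigma_k=\frac1{1+e^{-k/(4p)}},
$$

and let $\mathcal N_\sigma$ denote (4) for the game with parameter $\sigma$ on the current path.

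**Algorithm.** A *sweep* from an input pair sets $\theta_k$ equal to that pair for all $k\le-9p^2$. It then computes

$$
\hat\theta_k=\sum_{j=1}^p(-1)^{j+1}\binom pj\theta_{k-j},\qquad \theta_k=\mathcal N_{\sigma_k}(\hat\theta_k),\qquad -9p^2<k\le9p^2, \tag{9}
$$

and returns $\mathcal N_1(\theta_{9p^2})$. The full method has three stages:

1. Sweep Path I from $(K_1;0)$.
2. Sweep Path II from the result.
3. Take $\lceil\log_2\log_2(3/\epsilon)\rceil$ further steps (4) in the target game.

**Theorem 2 (Polylogarithmic convergence).** *Let Assumption 1 hold and let $\epsilon\in(0,1)$. The algorithm uses*

$$
36p^2+3+\lceil\log_2\log_2(3/\epsilon)\rceil=O\big(\log^2\rho+\log\log(3/\epsilon)\big)
$$

*policy evaluations. Every evaluated pair is stabilizing, and so is its controller gain alone. The output $\theta=(K;L)$ satisfies $\|\theta-\theta_\star\|\le\epsilon/3$ and $\gamma(K)\le\gamma$. In the target game, for every initial state,*

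$$
\sup_w\ \mathbb E\sum_t\ell(s_t,-Ks_t,w_t)\le(1+\epsilon)|s_0|_{P_\star}^2. \tag{10}
$$

*These conclusions remain true if each application of (4) in stages 1–3 has an arbitrary error of norm at most $\zeta=\min\{\eta/4,\epsilon/6\}$.*

*Proof.* Fix a path. We claim that a sweep whose input is within $\eta/2$ of $\theta_\star(0)$ returns a pair within $\eta/2$ of $\theta_\star(1)$. Let $e_k=\|\theta_k-\theta_\star(\sigma_k)\|$.

*Start.* By Theorem 1(c) and Cauchy's estimate, $\theta_\star$ is Lipschitz on $[0,1]$ with constant $16\rho^3\le\Gamma$. For $k\le-9p^2$, we have $\sigma_k\le e^{-9p/4}\le8^{-p}/2$, since $p\ge5$. Thus $e_k\le\eta$ for these $k$.

*Prediction.* Define

$$
f(z)=\theta_\star\big((1+e^{-z})^{-1}\big)-\theta_\star(0).
$$

If $|\operatorname{Im}z|\le1$, then $\operatorname{Re}e^{-z}>0$, so $(1+e^{-z})^{-1}$ lies in the unit disc. Hence $f$ is holomorphic and bounded by $\Gamma$ on this strip. Cauchy's estimate gives $\|f^{(p)}(z)\|\le\Gamma p!$ for real $z$. With $h=1/(4p)$,

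$$
\sum_{j=0}^p(-1)^j\binom pj\theta_\star(\sigma_{k-j})=\int_{[0,h]^p}f^{(p)}(kh-t_1-\dots-t_p)\,dt.
$$

The norm of this expression is at most $\Gamma p!\,h^p\le\Gamma4^{-p}$. If $e_{k-1},\dots,e_{k-p}\le\eta$, then

$$
\|\hat\theta_k-\theta_\star(\sigma_k)\|\le2^p\eta+\Gamma4^{-p}=2\Gamma4^{-p}\le1/\Gamma.
$$

*Correction.* Lemma 1 applies to $\hat\theta_k$. Using $2^p\ge8\Gamma^2$, we get

$$
e_k\le4\Gamma^316^{-p}+\zeta=4\Gamma^22^{-p}\eta+\zeta\le\eta. \tag{11}
$$

By induction, this holds throughout the sweep.

*End.* Since $1-\sigma_{9p^2}\le8^{-p}/2$, the pair $\theta_{9p^2}$ is within $3\eta/2$ of $\theta_\star(1)$. As $\Gamma\eta\le1/9$, the last step leaves an error of at most $\frac94\Gamma\eta^2+\zeta\le\eta/2$. This proves the claim.

Applying the claim to both paths shows that stage 3 starts with error $\delta_0\le\eta/2$. Let $\delta_j$ be the error after $j$ further steps, and put $y_j=2\Gamma\delta_j$. Both $y_0$ and $4\Gamma\zeta$ are at most $1/2$. Lemma 1 gives $y_{j+1}\le\max\{y_j^2,4\Gamma\zeta\}$, and so

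$$
y_j\le\max\{2^{-2^j},4\Gamma\zeta\}.
$$

The final error is therefore at most $\min\{\epsilon/3,1/\Gamma\}$. Lemma 2 gives (10), and taking $s_0=0$ there gives $\gamma(K)\le\gamma$.

Every pair evaluated in stages 1–3 was within $1/\Gamma$ of the equilibrium of its game, so Lemmas 1 and 2 give the stability statements. Each sweep uses $18p^2+1$ evaluations, and one more is needed for $K_0$. ∎

The next corollary removes the need to know a feasible level.

**Corollary 1 (Optimal $\mathcal H_\infty$ state feedback).** *Let Assumption 1.1 hold and let $\epsilon\in(0,1/2]$. With $O(\log^3(\kappa/\epsilon))$ exact policy evaluations, one can find a stabilizing gain $K$ such that*

$$
\gamma(K)\le\frac{1+\epsilon}{1-\epsilon}\,\gamma_\star.
$$

*Proof.* Evaluating $(K_0;0)$ at $\beta=1$ gives $g^2=\|\mathbb E D^\top P_0D\|$. If $g=0$, then $K_0$ is optimal by (2). Otherwise, a single disturbance impulse shows that $\gamma_\star^2\ge\|\mathbb E D^\top QD\|\ge g^2/\kappa$. Set $\gamma_-=g/\sqrt\kappa$ and $\gamma_+=2\kappa g$, and store $K=K_0$. We maintain

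$$
\gamma_-\le\frac{\gamma_\star}{\sqrt{1-\epsilon}},\qquad \gamma(K)\le\frac{\gamma_+}{\sqrt{1-\epsilon}}. \tag{12}
$$

Run the algorithm at $\gamma=\sqrt{\gamma_-\gamma_+}$ with $\rho=\max\{3,\kappa/\epsilon\}$, and evaluate its output $(K';L')$. Accept the run if all evaluations and steps are defined and the output satisfies (7) with $\epsilon$ in place of $\delta$. This is a semidefiniteness test on the returned quadratic form.

If the run is accepted, then under $a=-K's$,

$$
(1-\epsilon)c-|w|^2+\mathbb E|s^+|_{P_\theta}^2-|s|_{P_\theta}^2\le0.
$$

Summing shows that $K'$ is stabilizing and $\gamma(K')\le\gamma/\sqrt{1-\epsilon}$. We store $K'$ and set $\gamma_+=\gamma$.

Whenever $\gamma_\star^2\le(1-\epsilon)\gamma^2$, the proof of Theorem 2 and Lemma 2 guarantee acceptance. After a rejection we may therefore set $\gamma_-=\gamma$.

Each round preserves (12) and halves $\log(\gamma_+/\gamma_-)$. After $O(\log(\kappa/\epsilon))$ rounds, we have $\gamma_+\le(1+\epsilon)\gamma_-$, and (12) gives the result. ∎

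**Remark 1.** The exactness of the model-free Hessian is what makes (11) work. The predictor can multiply errors by about $2^p$, which is polynomial in $\rho$. A step that only contracted by a fixed factor would not close this induction.

**Remark 2.** Since $\eta\ge2^{-12}\Gamma^{-5}$, the steps in Theorem 2 need only inverse-polynomial accuracy. We have not optimized the constants, and we do not derive a sample complexity. Unlike Theorem 2, Corollary 1 may query a non-stabilizing pair during a rejected run.

## IV. ANALYTICAL EXAMPLES

This section uses two scalar systems with constant coefficients and $B=R=\gamma=1$. The first shows that nesting can be exponentially slow. The second shows that the step (4) is not enough by itself.

Let $D=1$. The nested method of [6] computes the worst-case value $P<1$ of the current gain from

$$
P=Q+K^2+(A-K)^2\tilde P,\qquad \tilde P=\frac P{1-P}. \tag{13}
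$$

Its greedy gain is $A\tilde P/(1+\tilde P)=AP$. With the step sizes analyzed there, its Gauss-Newton and natural gradient updates both have the form

$$
K\leftarrow K-\alpha(K-AP),\qquad \alpha\in[0,1]. \tag{14}
$$

**Theorem 3 (Lower bound for nested methods).** *For $q\in(0,1/4]$, take*

$$
A=1-q,\qquad D=1,\qquad Q=\frac{1-A^2}4,\qquad K_0=\frac A2.
$$

*Then $\gamma(K_0)<1$, and Assumption 1 holds with $\kappa=1/q$ and $\mu=q$. For every sequence of step sizes in $[0,1]$, the iteration (14) needs at least $1/(6\sqrt q)-1$ steps to satisfy (10) with $\epsilon=1/2$.*

*Proof.* Since $Q+K_0^2=1/4$, we have

$$
\gamma(K_0)^2=\frac{1/4}{(1-A/2)^2}=\frac1{(1+q)^2}\le1-q,\qquad P_0=\frac{1/4}{1-A^2/4}\le\frac13\le\frac Qq.
$$

In this game, (4) reads $\mathcal N(\theta)=(AP_\theta;-AP_\theta)$. At its fixed point, the two inputs cancel in both the dynamics and the payoff. Hence $P_\star=Q/(1-A^2)=1/4$.

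Rearranging (13) gives

$$
(K-AP)^2=(1-A^2)(1-P)\big(P-\tfrac14\big)\le2q\big(\tfrac38\big)^2.
$$

Thus $|K-AP|\le\frac9{16}\sqrt q$ at every iterate, which also bounds the length of each step. If (10) holds after $k$ steps, then $P\le3/8$, so $K\le\frac38A+\frac9{16}\sqrt q$. The iteration started at $A/2$, and therefore

$$
(k+1)\tfrac9{16}\sqrt q\ge\tfrac A8\ge\tfrac3{32}.\qquad∎
$$

On these instances, Theorem 2 needs $O(\log^2(1/q))$ evaluations. For $q=2^{-b}$, the data have $O(b)$ bits, and the two counts are $\Omega(2^{b/2})$ and $O(b^2)$. Value iteration from zero is also slow here: its iterates are $(1-A^{2k})/4\le kq/2$, while $P_\star=1/4$.

For the second example, take $A=1.1$, $D^2=3/4$, $Q=0.01$ and $K_0=0.2$. The level $\gamma=1$ is feasible, because the gain $1.1$ has squared $\mathcal H_\infty$ norm $0.915$. The pair $(K_0;0)$ is stabilizing, with value $P_0=5/19$. One step (4) in the target game produces the closed-loop coefficient

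$$
\frac A{1+(1-D^2)P_0}=\frac{83.6}{81}>1.
$$

The new pair is not stabilizing, so plain simultaneous policy iteration cannot continue.

## V. CONCLUSION

We showed that policy optimization solves zero-sum LQ games and optimal $\mathcal H_\infty$ state feedback with polylogarithmically many policy evaluations. This holds from any stabilizing gain, in every dimension, and with multiplicative noise. The method extrapolates along a holomorphic path of equilibria and corrects each prediction with one model-free Quasi-Newton step. The standard nested methods admit no such bound, even for scalar systems. Whether the squared logarithm in Theorem 2 is necessary remains open.

## REFERENCES

[1] A. B. Kordabad, H. N. Esfahani, W. Cai and S. Gros, "Quasi-Newton iteration in deterministic policy gradient," arXiv:2203.13854, 2022.

[2] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed., Birkhäuser, 1995.

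[3] M. Fazel, R. Ge, S. Kakade and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

[4] K. Zhang, Z. Yang and T. Başar, "Policy optimization provably converges to Nash equilibria in zero-sum linear quadratic games," *NeurIPS*, 2019.

[5] J. Bu, L. Ratliff and M. Mesbahi, "Global convergence of policy gradient for sequential zero-sum linear quadratic dynamic games," preprint, 2019.

[6] K. Zhang, B. Hu and T. Başar, "Policy optimization for $\mathcal H_2$ linear control with $\mathcal H_\infty$ robustness guarantee: Implicit regularization and global convergence," *SIAM J. Control Optim.*, 2021.

[7] K. Zhang, B. Hu and T. Başar, "On the stability and convergence of robust adversarial reinforcement learning: A case study on linear quadratic systems," *NeurIPS*, 2020.

[8] L. Cui, T. Başar and Z.-P. Jiang, "Robust reinforcement learning for risk-sensitive linear quadratic Gaussian control," *IEEE Trans. Automat. Control*, 2024.

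[9] J. Wu, A. Barakat, I. Fatkhullin and N. He, "Learning zero-sum linear quadratic games with improved sample complexity and last-iterate convergence," preprint, 2023.

[10] A. Al-Tamimi, F. Lewis and M. Abu-Khalaf, "Model-free Q-learning designs for linear discrete-time zero-sum games with application to H-infinity control," *Automatica*, 2007.

[11] H.-N. Wu and B. Luo, "Simultaneous policy update algorithms for learning the solution of linear continuous-time $H_\infty$ state feedback control," *Information Sciences*, 2013.

[12] B. Gravell, K. Ganapathy and T. Summers, "Policy iteration for linear quadratic games with stochastic parameters," *IEEE Control Systems Letters*, 2021.

[13] K. Handwerker, L. Günther, F. Thömmes, B. Varga and S. Hohmann, "Coupled-improvement policy iteration in linear-quadratic stochastic differential games with state- and control-dependent noise," arXiv:2611.37634.

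[14] "Convergence and divergence of a single-loop policy gradient method for discrete-time $H_\infty$ state-feedback control," arXiv:2612.45609.

[15] X. Guo and B. Hu, "Global convergence of direct policy search for state-feedback $\mathcal H_\infty$ robust control: A revisit of nonsmooth synthesis with Goldstein subdifferential," *NeurIPS*, 2022.

[16] Y. Watanabe, F.-Y. Liao and Y. Zheng, "Policy optimization in robust control: Weak convexity and subgradient methods," preprint, 2025.

[17] C.-F. Pai, Y. Watanabe, Y. Tang and Y. Zheng, "Policy optimization of mixed H2/H-infinity control: Benign nonconvexity and global optimality," arXiv:2603.04843.

[18] E. Allgower and K. Georg, *Numerical Continuation Methods*, Springer, 1990.

[19] R. Monteiro, I. Adler and M. Resende, "A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension," *Math. Oper. Res.*, 1990.

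[20] J. Perdomo, J. Umenberger and M. Simchowitz, "Stabilizing dynamical systems via policy gradient methods," *NeurIPS*, 2021.

[21] G. Hewer, "An iterative technique for the computation of the steady state gains for the discrete optimal regulator," *IEEE Trans. Automat. Control*, 1971.

## APPENDIX: PROOF OF THEOREM 1

We use the classical open-loop max-min description of $\mathcal H_\infty$ control; see [2] for the deterministic theory. The full argument is given because we need explicit bounds and random coefficients.

**Step 1: The first game.** For $w=0$, completing the square in $a$ gives

$$
c(s,a)+|s|_Z^2+\mathbb E|s^+|_{P_0}^2-|s|_{P_0}^2=|a+K_1s|_{S_0}^2. \tag{A.1}
$$

Indeed, both sides have the same terms involving $a$, and they agree at $a=-K_0s$. Setting $a=-K_1s$ shows that $K_1$ is stabilizing and that $I+Z\preceq P_0\preceq\kappa I$. Summing (A.1) shows that $K_1$ is optimal for the state cost $I+Z$, with value $P_0$.

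Consequently, every game on the paths has a state cost matrix at least $I$, and a stabilizing gain with nominal value at most $\kappa I$. That gain is $K_1$ on Path I and $K_0$ on Path II.

**Step 2: Stationary trajectories.** Fix one of these games. Let $\mathcal X$ be the Hilbert space of adapted square-summable sequences $x=(s_t,a_t)_{t\ge0}$. Its squared norm is the expected total state and action cost of that game. For disturbances, put $\|w\|^2=\mathbb E\sum_t|w_t|^2$. A *trajectory from $s$* is a square-summable pair $(x,w)$ that obeys (1) with $s_0=s$.

The trajectories with $s_0=0$ and $w=0$ form a closed subspace $\mathcal V\subset\mathcal X$. For given $s$ and $w$, the admissible $x$ form a coset of $\mathcal V$, which is nonempty because a stabilizing gain exists. Its element of least norm lies in $\mathcal V^\perp$ and has the form

$$
\mathcal Ys+\beta\mathcal Tw,
$$

where $\mathcal Y$ and $\mathcal T$ are bounded linear operators that do not depend on $\beta$. Step 1 gives $|s|^2\le\|\mathcal Ys\|^2\le\kappa|s|^2$. On Path II, comparison with each stabilizing gain gives $\|\mathcal T\|\le\gamma_\star$. On Path I, $\beta=0$. In both cases, $\beta^2\|\mathcal T\|^2\le1-\mu$.

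For $z=(x,w)$ and $z'=(x',w')$, let $J(z,z')=\langle x,x'\rangle-\langle w,w'\rangle$. Call a trajectory $z$ *stationary* if $J(z,z')=0$ for every trajectory $z'$ from $0$. Those trajectories are exactly the pairs $(y+\beta\mathcal Tw',w')$ with $y\in\mathcal V$. Stationarity thus means $x\perp\mathcal V$ and $w=\beta\mathcal T^*x$. Hence there is a unique stationary trajectory $z(s)$ from $s$, given by

$$
x=(I-\beta^2\mathcal T\mathcal T^*)^{-1}\mathcal Ys,\qquad w=\beta\mathcal T^*x. \tag{A.2}
$$

Define $P_\star=\mathcal Y^*(I-\beta^2\mathcal T\mathcal T^*)^{-1}\mathcal Y$. Then

$$
I\preceq P_\star\preceq\frac\kappa\mu I\preceq\rho I,\qquad \|x\|\le\frac{\sqrt\kappa}\mu|s|\le\rho|s|. \tag{A.3}
$$

If $z'$ is any trajectory from $s'$, then $z'-z(s')$ starts from $0$. Therefore

$$
J(z(s),z')=J(z(s),z(s'))=s^\top P_\star s'. \tag{A.4}
$$

The sequence $x$ in (A.2) has least norm in its coset. So, against the disturbance in (A.2), every trajectory from $s$ has payoff at least $|s|_{P_\star}^2$. This proves the last statement of (a).

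**Step 3: The Hessian.** Put $H_\star=\bar R+\mathbb E C^\top P_\star C$. By (3) and (A.3), $H_\star^{aa}\succeq I$. On Path I, $H_\star^{ww}=-I$.

On Path II, take a stabilizing $K$ with $\beta\gamma(K)<1$ and start at $s_0=0$. Let the adversary play a fixed vector $w_0$ and then the time-shifted disturbance (A.2) for the state $s_1=\beta D_0w_0$. By Step 2, the payoff is at least

$$
-|w_0|^2+\mathbb E|s_1|_{P_\star}^2=w_0^\top H_\star^{ww}w_0.
$$

By the definition of $\gamma(K)$, it is at most $-(1-\beta^2\gamma(K)^2)|w_0|^2$. Letting $\gamma(K)$ approach $\gamma_\star$ and using $P_\star\succeq I$, we obtain on both paths

$$
H_\star^{ww}\preceq-\mu I\preceq-I/\rho,\qquad \beta^2\,\mathbb E D^\top D\preceq(1-\mu)I. \tag{A.5}
$$

Together with (3), this gives $\mathbb E C^\top C\preceq2I$ and $\|H_\star\|\le1+2\rho\le3\rho$. Also,

$$
(a;-w)^\top H_\star(a;w)=a^\top H_\star^{aa}a-w^\top H_\star^{ww}w\ge\frac{|a|^2+|w|^2}\rho.
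$$

Hence $H_\star$ is invertible and $\|H_\star^{-1}\|\le\rho$.

**Step 4: Feedback form.** Let $\theta_\star=H_\star^{-1}\mathbb E C^\top P_\star A$. Let $\tilde z$ be the trajectory from $s$ that plays $u_0=-\theta_\star s$ and then follows the time-shifted $z(s_1)$. For any trajectory $z'$ from $0$, condition on the first triple of matrices and apply (A.4) to the tails. This gives

$$
J(\tilde z,z')=u_0^\top\bar Ru_0'+\mathbb E[s_1^\top P_\star s_1']=(u_0')^\top\big(H_\star u_0+\mathbb E[C^\top P_\star A]s\big)=0.
$$

By uniqueness, $\tilde z=z(s)$. Induction over time shows that $z(s)$ is generated by the feedback $\theta_\star$.

Thus $\theta_\star$ is stabilizing, its value matrix is $P_\star$, and $\mathcal N(\theta_\star)=\theta_\star$. The bound $X\preceq\rho^2I$ follows from (A.3). As a function of $u$, the left side of (5) is quadratic with Hessian $2H_\star$, and both it and its gradient vanish at $u=-\theta_\star s$. This proves (5) and completes (a) and (b). By Step 1, Path I starts at $(K_1;0)$.

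**Step 5: Holomorphic extension.** Complexify all spaces and set $r=1+1/(4\rho)$. Note that

$$
r^2(1-1/\rho)\le1-1/(2\rho). \tag{A.6}
$$

On Path II, define $x(\sigma)$ and $w(\sigma)$ by (A.2) with $\beta=\sigma/\gamma$. For $|\sigma|\le r$, (A.6) and $\mu\ge1/\rho$ give $\|\beta^2\mathcal T\mathcal T^*\|\le1-1/(2\rho)$.

On Path I, equip $\mathcal X$ with the fixed norm of the game at $\sigma=0$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and let $\mathcal Z$ be the operator representing the form $\mathbb E\sum_t|s_t|_Z^2$. Since $I+Z\preceq\kappa I$, we have $0\preceq\mathcal Z\preceq(1-1/\kappa)I$. Define

$$
x(\sigma)=(I-\sigma\Pi\mathcal Z)^{-1}x(0),\qquad w(\sigma)=0,
$$

where $x(0)\perp\mathcal V$ is the trajectory of $K_1$. Then $x(\sigma)-x(0)\in\mathcal V$ and $\Pi(I-\sigma\mathcal Z)x(\sigma)=0$. For $\sigma\in[0,1]$, these relations say that $(x(\sigma),0)$ is the stationary trajectory. Again, (A.6) gives $\|\sigma\Pi\mathcal Z\|\le1-1/(2\rho)$ for $|\sigma|\le r$.

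On both paths, the Neumann series therefore converges in a neighborhood of $|\sigma|\le r$. It defines holomorphic solutions of the dynamics (1), and on the disc

$$
\max\{\|x(\sigma)-x(0)\|,\ \|w(\sigma)\|\}\le\|x(\sigma)\|\le2\rho\sqrt\kappa\,|s|.
$$

Extend $\theta_\star$ by $\theta_\star(\sigma)s=-(a_0(\sigma);w_0(\sigma))$. Let $\tilde a=a_0(\sigma)-a_0(0)$. The corresponding difference of the next states is $\tilde s=B_0\tilde a+\beta D_0w_0(\sigma)$. By (A.5) at $\sigma=1$ and (A.6), we have $|\beta|^2\mathbb E D^\top D\preceq I$ on the disc. Using (3) and the triangle inequality,

$$
|\tilde a|=\big(|\tilde a|_R^2+\mathbb E|B_0\tilde a|^2\big)^{1/2}\le\big(|\tilde a|_R^2+\mathbb E|\tilde s|^2\big)^{1/2}+|w_0(\sigma)|\le\|x(\sigma)-x(0)\|+\|w(\sigma)\|.
$$

Since $w(0)=0$, $\kappa\le\rho$ and $\rho\ge3$, we conclude that

$$
|(\theta_\star(\sigma)-\theta_\star(0))s|\le|\tilde a|+|w_0(\sigma)|\le6\rho^{3/2}|s|\le4\rho^2|s|.
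$$

This proves (c). ∎
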